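# The Checkpoint Problem with Many Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum checkpoint problem* (*MCP*) we are given an undirected graph on $n$ vertices, source-sink pairs, and a family of routes joining the pairs. We seek a multicut with as few edges as possible on the worst route. Hajiaghayi, Khandekar, Kortsarz and Mestre gave an $O(\sqrt{n\log n/\mathsf{opt}})$ approximation and a hardness of 2. Their algorithm also handles exponentially many routes, provided that a *planner* finds a heaviest route for any given edge weights.

We show that in this generality their ratio is optimal up to a factor $O(\sqrt{\log n})$. For every rational $0<\alpha<1$, instances with $\mathsf{opt}=\Theta(n^\alpha)$ force a ratio of $\Omega(\sqrt{n/\mathsf{opt}})$. The bound is unconditional when the planner is a black box queried polynomially often, and we match it with polynomially many queries and unbounded computation. When the planner is a polynomial-time program given in the input, the bound holds unless $\mathrm{NP}=\mathrm{RP}$.

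If the routes are all shortest paths between the pairs, we rule out ratio $2^{\log^{1-\varepsilon}n}$ unless $\mathrm P=\mathrm{NP}$. If they form an explicit list of unrestricted length, we rule out ratio $n^\delta$, for some $\delta>0$, under the Exponential Time Hypothesis.

Finally, we treat the two *shortest distance* variants left open by the same authors. One admits no $n^{1-\varepsilon}$ approximation unless $\mathrm P=\mathrm{NP}$. For the other, the trivial ratio $n$ can be improved by every constant factor, but by no computable, nondecreasing, unbounded factor unless $\mathrm{FPT}=\mathrm{W}[1]$.

## 1 Introduction

A transit operator wants every trip to pass a ticket inspection, but does not want any passenger to be inspected many times. Hajiaghayi, Khandekar, Kortsarz and Mestre [8] modeled this as the search for a multicut that meets each route of a given family in few edges.

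Route families are often described by a rule rather than a list. For example, passengers may take any shortest path, and there can be exponentially many of these. Although [8] generally assumes polynomially many routes, its approximation guarantee does not depend on their number. The routes enter only as constraints of a linear program, and a procedure for finding a heaviest route separates over these constraints. We ask how far a guarantee of this kind can be improved.

### 1.1 Related work

For *MCP*, the paper [8] proves a ratio of $O(\sqrt{n\log n/\mathsf{opt}})$ and a hardness of 2. We know of no stronger published lower bound. That paper observes that an $O(\mathsf{opt})$ approximation would yield ratio $\widetilde O(n^{1/3})$. It asks whether the problem has a polylogarithmic approximation or is as hard as *MAX-REP*, and it asks for non-trivial ratios for two shortest distance variants.

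Kasperski and Zieliński [11] used recursive graphs to prove nearly logarithmic hardness, in the number of scenarios, for min-max cut problems. Their scenarios are arbitrary cost vectors, and their hypothesis is that NP has no quasi-polynomial algorithms.

Closest to our main result is the nearly $\sqrt n$ query lower bound of Jegelka and Bilmes [10] for cuts with submodular costs. Following the method of Svitkina and Fleischer [16], they hide a random cut in a set of parallel paths. We start from the same idea. The obstacle in *MCP* is that a route must travel between the edges it visits, and the connecting edges can themselves be cut. If the hidden positions are independent, this travel costs as much as the gap we want to create. We overcome this by hiding the cut at several nested scales.

The use of list decoding and unique satisfiability to turn a query bound into a computational one is due to Dobzinski and Vondrák [2]. We use the codes of Parvaresh and Vardy [14], with an interpolation argument of Guruswami, Umans and Vadhan [7].

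**Notation and problem definitions.** Graphs are undirected, $n$ is the number of vertices, and $[k]=\{1,\dots,k\}$. A *route* is a simple path joining a source-sink pair. The family of routes is $\mathcal P$, and every pair has at least one route. For an edge set $E'$ we write $\mathsf{cp}_{E'}(p)=|p\cap E'|$.

A vertex coloring is *separating* if the two ends of each pair have different colors. Its bichromatic edges then form a multicut. Conversely, the components left by a multicut give a separating coloring, all of whose bichromatic edges belong to the multicut.

**Definition 1.** *The value of a multicut $E'$ is $\max_{p\in\mathcal P}\mathsf{cp}_{E'}(p)$. MCP asks for a multicut of minimum value $\mathsf{opt}$. A planner for $\mathcal P$ takes nonnegative rational edge weights and returns a route of maximum weight.*

**Definition 2.** *In the shortest distance variants, each pair pays the minimum of $\mathsf{cp}_{E'}(p)$ over its permitted paths, and we seek a multicut minimizing the largest payment. In SD-ALL, all paths joining the pair are permitted. In SD-LIST, the permitted paths are listed in the input.*

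We use the Exponential Time Hypothesis (ETH) in its sparsified form [9]: for some $c>0$, *3-SAT* with $m$ clauses cannot be solved in time $O(2^{cm})$.

**Our results.** Our main result concerns *MCP* with a planner. For every rational $0<\alpha<1$ we prove a lower bound of $\Omega(\sqrt{n/\mathsf{opt}})$ on instances with $\mathsf{opt}=\Theta(n^\alpha)$, with a constant depending on $\alpha$. It holds against $2^{n^\delta}$ queries for some $\delta>0$ (Theorem 2.4). Unless $\mathrm{NP}=\mathrm{RP}$, it also holds against polynomial-time algorithms that can read the planner's program (Theorem 2.5). Taking $\alpha$ small excludes both ratio $n^{1/2-\varepsilon}$ and ratio $O(\mathsf{opt})$ in these models.

The query bound is tight. When $\mathsf{opt}\le n^{1-\varepsilon}$, polynomially many queries and unbounded computation give ratio $O(\sqrt{n/\mathsf{opt}})$ (Theorem 3.2). Thus, in the query model and for $\mathsf{opt}=\Theta(n^\alpha)$, exactly the logarithm can be removed from the ratio of [8].

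We then consider two concrete descriptions of the routes. For all shortest paths, we prove hardness $2^{\log^{1-\varepsilon}n}$ unless $\mathrm P=\mathrm{NP}$ (Theorem 4.2). For explicit lists, possibly of superpolynomial length in $n$, we prove hardness $n^\delta$ under ETH (Theorem 4.3). None of our *MCP* lower bounds applies to lists of polynomial length.

Lastly, we prove the bounds on the shortest distance variants stated in the abstract (Theorems 5.1 and 5.2). These use inputs of size polynomial in $n$.

## 2 Hardness of *MCP* with a planner

Fix a rational $0<\alpha<1$. Let $\Delta=\lceil 3/\alpha\rceil\ge4$ and $\beta=2\Delta\alpha/(1-\alpha)-3\ge3$. For a sufficiently large integer $h$, put

$$b=h^\Delta,\qquad w=bh,\qquad a=6h,\qquad u=2b^2,\qquad M=\lceil b^\beta\rceil,$$

$$L=b^\Delta,\qquad K=uMw^\Delta,\qquad \tau=5uMa^\Delta=5\cdot6^\Delta\frac KL,\qquad \kappa=\frac K{4\Delta+1}.$$

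Note that $u\ge w$ and $M\ge bw$. Our instances will have optimum $\tau$, and it will be hard to find a multicut of value below $\kappa$.

**Reduction.** The graph is complete. Its vertices are the grid points $[K]\times\{0,\dots,L\}$, two terminals $s,t$, and $\tau-1$ further vertices. The two ends of each row form a pair, whose route is the edge between them. The terminals also form a pair. One of its routes is a path of $\tau$ edges through the further vertices, and each edge of this path is itself a pair and a route. This forces $\mathsf{opt}\ge\tau$. We call the routes defined so far *auxiliary*.

We have $n=K(L+1)+\tau+1\le2KL$. Since $\tau=\Theta(b^{\beta+3})$ and $n=\Theta(b^{\beta+3+2\Delta})$, and since $n\tau\le10\cdot6^\Delta K^2$, there is a constant $\gamma=\gamma(\alpha)>0$ with

$$\tau=\Theta(n^\alpha),\qquad \kappa\ge\gamma\sqrt{n\tau},\qquad n=h^{\Theta(1)}.\tag{1}$$

Divide the rows into $M$ equal groups of consecutive rows, the *bundles* of depth 0. Each bundle of depth $d<\Delta$ is called *internal*, and is divided in the same way into $w$ children of depth $d+1$. A bundle of depth $\Delta$ has $u$ rows. We write $B^+$ for the parent of $B$.

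Similarly, $[0,L]$ is the *interval* of depth 0. An interval of depth $d<\Delta$ is divided into $b$ closed intervals of equal length, its children. Intervals of depth $\Delta$ have length one.

A *selection* $\sigma$ assigns to each bundle an interval of the same depth, with $\sigma(B)\subseteq\sigma(B^+)$. Its *pattern* at an internal bundle $B$ is the word in $[b]^w$ recording which child of $\sigma(B)$ each child of $B$ receives. Any choice of patterns at the internal bundles determines a selection.

A selection provides two kinds of paths, called *stops*.

- Let $B$ have positive depth, and let $j$ be an endpoint of a child of $\sigma(B^+)$. As $|B|$ is even, Walecki's classical construction partitions the edges of the clique on $B\times\{j\}$ into $|B|/2$ Hamiltonian paths. Each of these is a *vertical stop* for $B$.
- Let $B=\{r_1,\dots,r_u\}$ have depth $\Delta$, with $\sigma(B)=[j,j+1]$. The *ladder* of $B$ is the path $(r_1,j),(r_1,j+1),(r_2,j),(r_2,j+1),\dots,(r_u,j+1)$.

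A route of *type* $d\in[\Delta]$ starts at $s$, traverses one vertical stop for each bundle of depth $d$ in row order, and ends at $t$. A *ladder route* does the same with the ladders. Successive pieces are joined by single edges. These paths are simple, because the stops use disjoint sets of rows. Let $\mathcal P_{\rm all}$ consist of the auxiliary routes and all routes built from selections.

**Lemma 2.1.** *Every multicut has at least $\kappa$ edges on some route of $\mathcal P_{\rm all}$.*

*Proof.* Let $c$ be the value of the multicut for $\mathcal P_{\rm all}$, and color the vertices by its components. For each bundle $B$ and column $j$, fix a most frequent color in $B\times\{j\}$ and call it *dominant*. A row $r\in B$ *deviates* at $(B,j)$ if $(r,j)$ has another color.

Build $\sigma$ from the top down. If $B$ has different dominant colors at the endpoints of $\sigma(B^+)$, then the same holds for some child of that interval, which we take as $\sigma(B)$. Otherwise take any child.

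For $B$ of positive depth, consider the at most four endpoints of $\sigma(B^+)$ and $\sigma(B)$. Let $\operatorname{dev}(B)$ be the largest number of rows of $B$ that deviate at one of them. In the column attaining this maximum, every vertex of the bundle differs in color from at least $\operatorname{dev}(B)$ others. So the clique there has at least $|B|\operatorname{dev}(B)/2$ cut edges, and some vertical stop has at least $\operatorname{dev}(B)$. Joining these stops into a route gives

$$\sum_{B\text{ of depth }d}\operatorname{dev}(B)\le c\qquad\text{for every }d\in[\Delta].$$

Call a row *regular* if it deviates at none of these four columns, for any bundle of positive depth containing it. At most $4\Delta c$ rows are not regular.

We claim that a regular row $r$ has different colors at the endpoints of $\sigma(B)$ whenever $r\in B$. At depth 0 this holds because the ends of the row form a pair. Suppose it holds for $B^+$. By regularity, $B$ has different dominant colors at the endpoints of $\sigma(B^+)$, and hence at the endpoints of $\sigma(B)$. By regularity again, these are the colors of $r$.

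At depth $\Delta$, the claim says that each regular row contributes a cut edge to the ladder route. Thus at most $c$ rows are regular, and $K\le(4\Delta+1)c$. □

**Hidden multicuts.** A selection $\rho$ defines a separating coloring. If $B$ has depth $\Delta$ and $\rho(B)=[j,j+1]$, color its rows red in columns $0,\dots,j$ and blue in the remaining columns. Give every vertex outside the grid its own color. Let $E_\rho$ be the resulting multicut.

A selection $\sigma$ *exposes* an internal bundle of $\rho$ if their patterns at that bundle agree in more than $a$ positions.

**Lemma 2.2.** *If $\sigma$ exposes at most $b$ bundles of $\rho$, then every route built from $\sigma$ has at most $\tau$ edges in $E_\rho$.*

*Proof.* Call $B$ a *hit* if $\sigma(B)=\rho(B)$, and let $H_d$ count the hits of depth $d$. The parent of a hit is a hit, and an unexposed hit has at most $a$ children that are hits. Hence $H_0=M$ and

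$$H_{d+1}\le aH_d+bw\le aH_d+M.$$

It follows that $H_d\le2Ma^d$ and $\sum_{d<\Delta}H_d\le\frac25Ma^\Delta$.

Every row of a bundle $B$ is red up to the left endpoint of $\rho(B)$, and blue from its right endpoint on. Therefore all vertical stops are monochromatic. Also, $B\times\sigma(B)$ is monochromatic unless $B$ is a hit. In particular, the ladders contain at most $2uH_\Delta$ cut edges.

It remains to count the joining edges. Two are incident to $s$ or $t$, and $M-1$ run between different bundles of depth 0. Any other joins the stops of two bundles with a lowest common ancestor $B$. Both its ends lie in $B\times\sigma(B)$, so it is cut only if $B$ is a hit. Each $B$ accounts for fewer than $w$ such edges. The total is at most

$$M+1+\tfrac25wMa^\Delta+4uMa^\Delta\le5uMa^\Delta=\tau.\qquad\square$$

Next we encode strings as selections, so that exposing many bundles reveals the string.

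**Lemma 2.3.** *A randomized polynomial-time algorithm constructs a polynomial-time map $x\mapsto\rho_x$ from $\{0,1\}^h$ to selections, such that the following holds with probability at least $1/2$. From any selection $\sigma$ one can compute, in polynomial time, a list of at most $n^4$ strings containing every $x$ for which $\sigma$ exposes more than $b$ bundles of $\rho_x$.*

*Proof.* Let $q\in[n,2n)$ be a power of two. Let $m$ be the least integer with $h^m>n^3$. Then $m=O(1)$ and $h^m\le n^4$. For large $h$ we have $q^m\le2^{a-1}$ and $mh^2\le b$.

Choose a uniformly random table $T:\mathbb F_q^m\to[b]^w$. Say that a symbol $z\in\mathbb F_q^m$ is *close* to a pattern $y$ if $T(z)$ agrees with $y$ in more than $a$ positions. For fixed $y$, these events are independent, and each has probability at most

$$\binom wa b^{-a}\le(e/6)^a\le2^{-a}.$$

So $w^2$ or more symbols are close to $y$ with probability at most $(q^m2^{-a})^{w^2}\le2^{-w^2}$. There are $b^w\le2^{w^2-1}$ patterns. Thus, with probability at least $1/2$, every pattern has fewer than $w^2$ close symbols. Assume that this happens.

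Find an irreducible $\Lambda\in\mathbb F_q[X]$ of degree $h$, which takes polynomial time in characteristic two [15]. Assign distinct elements $\xi_B\in\mathbb F_q$ to the internal bundles. Put

$$f_x=\sum_{i=1}^h x_iX^{i-1},\qquad f_{x,j}=f_x^{\,h^j}\bmod\Lambda\quad(0\le j<m).$$

The pattern of $\rho_x$ at $B$ is $T\big(f_{x,0}(\xi_B),\dots,f_{x,m-1}(\xi_B)\big)$.

Given $\sigma$, compute the set $Z$ of symbols close to at least one of its patterns. Then $|Z|\le nw^2\le n^3<h^m$. By linear algebra, find a nonzero polynomial $Q(Y_0,\dots,Y_{m-1})$ that has degree less than $h$ in each variable and vanishes on $Z$.

Suppose that $\sigma$ exposes more than $b$ bundles of $\rho_x$. The polynomial $Q(f_{x,0}(X),\dots,f_{x,m-1}(X))$ has degree less than $mh^2\le b$ and vanishes at $\xi_B$ for every exposed $B$. Hence it is zero. Reducing modulo $\Lambda$, we see that $f_x$ is a root, in the field $\mathbb F_q[X]/(\Lambda)$, of

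$$Q^*(Y)=Q\big(Y,Y^h,\dots,Y^{h^{m-1}}\big).$$

Distinct monomials of $Q$ give distinct powers of $Y$, so $Q^*$ is nonzero and has degree less than $h^m\le n^4$. Its roots can be found in polynomial time, again because the characteristic is two [1]. Each root corresponds to at most one $x$. □

Fix such a map, and define

$$\mathcal P_x=\{p\in\mathcal P_{\rm all}:|p\cap E_{\rho_x}|\le\tau\}.$$

This family contains the auxiliary routes, so it defines an instance with $\mathsf{opt}=\tau$. Lemmas 2.2 and 2.3 give the following property.

> $(*)$ If a route $p$ is built from $\sigma$ and $p\notin\mathcal P_x$, then $x$ is on the list of $\sigma$. In particular, each route of $\mathcal P_{\rm all}$ is missing from at most $n^4$ of the families $\mathcal P_x$.

**Theorem 2.4.** *For every rational $0<\alpha<1$ there are $\gamma,\delta>0$ and, for infinitely many $n$, a distribution on MCP instances with black-box planners and $\mathsf{opt}=\Theta(n^\alpha)$ such that the following holds. Any randomized algorithm making at most $2^{n^\delta}$ queries finds a multicut of value below $\gamma\sqrt{n\cdot\mathsf{opt}}$ with probability $o(1)$.*

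*Proof.* Choose $\delta$ so that $n^\delta\le h/2$ for large $h$. Fix a planner for $\mathcal P_{\rm all}$, and choose $x$ uniformly. The planner for $\mathcal P_x$ repeats the answer of the fixed planner whenever that answer lies in $\mathcal P_x$. Otherwise it returns any heaviest route of $\mathcal P_x$.

Fix the coins of the algorithm and run it on $\mathcal P_{\rm all}$ for at most $2^{h/2}$ queries. Record all the answers. If it outputs a multicut, also record the route given by Lemma 2.1. By $(*)$, all recorded routes lie in $\mathcal P_x$ except with probability $(2^{h/2}+1)n^4/2^h=o(1)$.

When they all do, the run on $\mathcal P_x$ is identical, and any multicut it outputs has value at least $\kappa$. Now apply (1). □

We now replace the black box by a program. Its length, and its running time in terms of $n$ and the length of the weights, are bounded by a fixed polynomial depending on $\alpha$.

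**Theorem 2.5.** *For every rational $0<\alpha<1$ there is a $\gamma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given the program of a polynomial-time planner, always finds a multicut of value below $\gamma\sqrt{n\cdot\mathsf{opt}}$. This holds on instances with $\mathsf{opt}=\Theta(n^\alpha)$.*

*Proof.* By Valiant and Vazirani [17], $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every uniquely satisfiable formula. Let $\phi$ be such a formula. Choose $h$ at least its length, and add variables forced to zero until there are $h$ variables. Let $x$ be the satisfying assignment. Run the construction of Lemma 2.3, and assume that it succeeds.

First, a heaviest route of $\mathcal P_{\rm all}$ can be found by dynamic programming. Fix the type of the route. A table entry specifies a bundle $B$ above the level of the stops, the interval $\sigma(B)$, a number $i\le w$, and a first and a last vertex. It stores the heaviest concatenation of stops that covers the first $i$ children of $B$ and has these ends. Given $\sigma(B)$, different children interact only through the joining edges, so we can append one child at a time. The bundles of depth 0 are combined in the same way, and the auxiliary routes are checked directly.

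There are polynomially many entries, and backtracking yields the route together with a selection from which it is built. For a known string $y$, adding a counter for the edges of $E_{\rho_y}$ finds a heaviest route of $\mathcal P_y$.

The following program can therefore be written down without knowing $x$.

**Algorithm** PLANNER(weights)

1. $p\leftarrow$ a heaviest route of $\mathcal P_{\rm all}$
2. **if** $p$ is auxiliary **then return** $p$
3. compute the list of Lemma 2.3 for the selection of $p$
4. **if** some $y$ on the list satisfies $\phi$
5. $\quad$ **then return** a heaviest route of $\mathcal P_y$
6. **return** $p$

It is a planner for $\mathcal P_x$. In Line 5 we have $y=x$ by uniqueness, and in Line 6 we have $p\in\mathcal P_x$ by $(*)$.

Give this program to the supposed algorithm. By (1), it returns a multicut $E'$ of value below $\kappa$ for $\mathcal P_x$. Compute a route $p\in\mathcal P_{\rm all}$ with the most edges in $E'$. By Lemma 2.1 it has at least $\kappa$ of them, so $p\notin\mathcal P_x$. By $(*)$, the list of its selection contains $x$. We have found $x$ in polynomial time with probability at least $1/2$. □

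## 3 A matching approximation with few queries

The logarithm in the ratio of [8] comes from growing regions to obtain a vertex cut. We avoid it by starting from a distribution on integral multicuts. The proof combines two familiar devices: smoothing by a partition of unity, as in [12], and telescoping volume growth across scales, as in [4].

**Lemma 3.1.** *Fix $0<\varepsilon<1$, let $n$ be large, and let $\ell\ge n^\varepsilon$. Suppose that a random multicut contains each edge with probability at most $1/\ell$. Then some set of $O(n/(\varepsilon^2\ell))$ vertices meets every source-sink path.*

*Proof.* Let $d$ be the graph distance. For $\lambda>0$, and with $z$ ranging over the component of $v$, define

$$Z_v=\sum_z e^{-\lambda d(v,z)},\qquad \mu_v(z)=\frac{e^{-\lambda d(v,z)}}{Z_v},\qquad D_v=\sum_z\mu_v(z)\,d(v,z).$$

Since $D_v=-\frac{\partial}{\partial\lambda}\ln Z_v$ and $1\le Z_v\le n$, the integral of $\sum_vD_v$ over $\lambda\in[\ell^{-1/2},1]$ is at most $n\ln n$. The integral of $1/\lambda$ over this range is $\frac12\ln\ell$. So we can fix $\lambda$ in the range with

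$$\lambda\sum_vD_v\le2n/\varepsilon.\tag{2}$$

The entropy of $\mu_v$ equals $\lambda D_v+\ln Z_v$ and is at most $\ln n$. Hence $D_v\le\sqrt\ell\ln n$. Also, $\mu_{v'}\le e^{2\lambda}\mu_v$ pointwise whenever $v$ and $v'$ are adjacent.

Draw the multicut. Let $C(v)$ be the resulting component of $v$, and put $\eta_v=1-\mu_v(C(v))$. A union bound along shortest paths gives $\mathbb E\,\eta_v\le D_v/\ell$. Independently, draw $\theta$ uniformly from $[1/4,1/2]$. For each component $C$ let

$$S_C=\{v:1-\mu_v(C)<\theta\}.$$

Let $U$ be the set of vertices that lie in some $S_C$ and have a neighbor outside that set.

Put $g(v)=\min_C(1-\mu_v(C))\le\eta_v$. If $v\in S_C$, then $\mu_v(C)>1/2$, so $C$ attains this minimum. If $v$ also has a neighbor $v'\notin S_C$, then

$$g(v)<\theta\le1-\mu_{v'}(C)\le e^{2\lambda}g(v).$$

Given the multicut, this has probability at most $4(e^{2\lambda}-1)g(v)\le28\lambda\eta_v$. By (2), $\mathbb E|U|\le56n/(\varepsilon\ell)$.

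Consider a pair $(s,t)$ with $\eta_s,\eta_t<1/4$. Then $s\in S_{C(s)}$ and $t\in S_{C(t)}$. These sets are disjoint, so $U$ meets every $s$-$t$ path. By Markov's inequality, the condition on the pair fails with probability at most $8\ln n/\sqrt\ell\le n^{-\varepsilon/3}$.

Take the union of $\lceil9/\varepsilon\rceil$ independent copies of $U$. It handles all pairs with probability at least $1-1/n$. With probability at least $1/2$, its size is at most twice its expectation. Some outcome has both properties. □

**Theorem 3.2.** *For every fixed $0<\varepsilon<1$, an algorithm with unbounded running time and polynomially many planner queries finds a multicut of value $O(\varepsilon^{-2}\sqrt{n\cdot\mathsf{opt}})$ whenever $\mathsf{opt}\le n^{1-\varepsilon}$ and $n$ is large.*

*Proof.* Minimize $z$ over vectors $x$ in the convex hull of the multicuts, subject to $\sum_{e\in p}x_e\le z$ for all $p\in\mathcal P$. The hull is a 0/1 polytope, so it is described by inequalities of polynomial encoding length. The ellipsoid method therefore solves the program with polynomially many separation calls [6]. We separate over the hull by brute force, and over the route constraints with the planner. The optimum satisfies $1\le z\le\mathsf{opt}$.

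Let $\ell=\sqrt{n/z}\ge n^{\varepsilon/2}$. Remove the edges with $x_e>1/\ell$. Each route has at most $\ell z$ of them. Since $x$ is a convex combination of multicuts, Lemma 3.1 applies to the remaining graph. Find the vertex set it promises and remove all edges incident to it. Routes are simple, so each such vertex adds at most two checkpoints to a route. The value is at most $\ell z+O(n/(\varepsilon^2\ell))=O(\varepsilon^{-2}\sqrt{nz})$. □

## 4 Hardness for shortest routes and listed routes

Any single vertex can be isolated at a cost of two checkpoints per route, so it takes some work to force vertices to stay together. We do this once for both reductions.

A *glued instance* is an *MCP* instance together with a partition of its vertices into *classes*, in which no pair lies within a class. A coloring is *admissible* if it is separating and constant on every class. Let $\mathsf{opt}^*$ be the least value of an admissible coloring, so that $1\le\mathsf{opt}^*<n$.

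**Lemma 4.1.** *A glued instance on $n$ vertices can be transformed into an MCP instance on $O(n^4)$ vertices with optimum $\mathsf{opt}^*$. Any multicut of the new instance yields an admissible coloring of no greater value. The transformation takes polynomial time both when the routes of the two instances are explicit lists and when they are all the shortest paths between the pairs.*

*Proof.* Take $R=n^2$ disjoint copies of the graph, with their pairs and routes. Write $v^r$ for the $r$-th copy of $v$. For each class $Z$, add hubs $z_0,\dots,z_R$ and the pair $(z_0,z_R)$. For every $v\in Z$ and $r\in[R]$, join $v^r$ to each of $z_{r-1}$ and $z_r$ by a new path of $n$ edges.

A *guard* of $Z$ follows these paths through $z_0,v_1^1,z_1,v_2^2,\dots,v_R^R,z_R$, where all $v_r\in Z$. It is *straight* if all $v_r$ are equal. For explicit lists we add the $n$ straight guards as routes. For shortest paths we add all guards.

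In the latter case the routes are exactly the shortest paths. A path that leaves a copy and returns has at least $2n$ edges, so shortest paths within a copy are unchanged. For the new pairs, give $z_r$ height $2rn$ and copy $r$ height $(2r-1)n$, and interpolate along the new paths. No edge changes the height by more than one. Hence the shortest $z_0$-$z_R$ paths are the strictly ascending ones, which are the guards of $Z$.

Given an admissible coloring, use it in every copy. Give the hubs and new paths of $Z$ the color of $Z$, except that $z_0$ gets a new color. Every guard then has one bichromatic edge, so the new optimum is at most $\mathsf{opt}^*$.

Conversely, take a multicut. If its value is at least $n$, any admissible coloring will do. Otherwise, the straight guard of $v$ shows that $v^r$ is disconnected from its hub $z_r$ for at most $n-1$ values of $r$. Since $n(n-1)<R$, in some copy $r$ every vertex is connected to its hub $z_r$. The components give an admissible coloring of that copy, and its bichromatic edges lie in the multicut. □

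### 4.1 Shortest routes

**Background.** In *Label Cut* we are given a graph with labeled edges and two terminals. We seek the fewest labels whose edges together separate the terminals. Zhang, Cai, Tang and Zhao [18] proved that, unless $\mathrm P=\mathrm{NP}$, it has no $2^{\log^{1-\varepsilon}N}$ approximation for any fixed $\varepsilon>0$, where $N$ is the input length.

**Theorem 4.2.** *Suppose that $\mathcal P$ consists of all shortest paths between the pairs of an unweighted graph. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ approximates MCP within $2^{\log^{1-\varepsilon}n}$, for any fixed $\varepsilon>0$.*

*Proof.* Take a connected *Label Cut* instance $H$ that uses the labels $1,\dots,k$ and has optimum $c\ge1$. Put $W=2k$. Create vertices $g_0,\dots,g_k$, each in its own class, and one further class for every vertex of $H$.

For every edge $xy$ with label $j$, add a *strand* from $g_{j-1}$ to $g_j$. This is a path with $W+1$ new internal vertices, placed alternately in the classes of $x$ and $y$. Make $(g_0,g_k)$ a pair. Its shortest paths choose one strand for each label. Finally, add an isolated edge whose ends lie in the classes of the two terminals of $H$, and make its ends a pair.

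Given an optimal label cut, color the classes of $H$ according to the components it leaves, and give each $g_j$ its own color. Only strands of the chosen labels can have bichromatic inner edges. Thus $\mathsf{opt}^*\le Wc+2k\le2Wc$.

Conversely, an admissible coloring induces a coloring of $H$ that separates its terminals. The labels of the bichromatic edges form a label cut, say of size $c'$. A shortest path can use a bichromatic strand for each of these labels, so the coloring has value at least $Wc'$.

By Lemma 4.1, an approximation for *MCP* gives one for *Label Cut* with at most twice the ratio. The number of vertices is polynomial in the size of $H$, and the theorem follows. □

### 4.2 Listed routes

**Background.** A *projection game* consists of a bipartite graph, a left alphabet $\Sigma$, a right alphabet $[k]$, and a map $\pi_e:\Sigma\to[k]$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label.

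Moshkovitz and Raz [13] proved that, for any $g=g(N)\ge2$, a 3-CNF formula of size $N$ reduces to a game whose graph has size $\mathrm{poly}(N,g)$ and in which $k$ and $\log|\Sigma|$ are at most $\mathrm{poly}(g)$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $1/g$ fraction can. The running time is polynomial in $N$, $g$ and $|\Sigma|$.

**Theorem 4.3.** *There is a $\delta>0$ such that, under ETH, no algorithm running in time $\mathrm{poly}(n,|\mathcal P|)$ approximates MCP within $n^\delta$ when $\mathcal P$ is an explicit list of unrestricted length.*

*Proof.* Take the game above, with $g\ge6$ an integer and $|\Sigma|\ge2$. Let $D=g\lceil\log_2|\Sigma|\rceil$. We build a glued instance on a complete graph. For each right vertex $v$, create classes $Z_{v,0},\dots,Z_{v,k}$ of $D(D+1)$ vertices each, and pair one vertex of $Z_{v,0}$ with one of $Z_{v,k}$. Add a pair $(s,t)$ of singleton classes. Each pair has its edge as a route.

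A *test* is a sequence $(e_1,j_1),\dots,(e_D,j_D)$ in which the edges $e_i$ share their left end, and every $y\in\Sigma$ satisfies $\pi_{e_i}(y)=j_i$ for at most $6D/g$ indices $i$. Let $v_i$ be the right end of $e_i$. For every test add an $s$-$t$ route made of $D$ disjoint pieces joined by single edges. Piece $i$ has $D$ edges and alternates between $Z_{v_i,j_i-1}$ and $Z_{v_i,j_i}$.

Suppose that a labeling satisfies all edges. Color $Z_{v,j}$ red if $j$ is smaller than the label of $v$, and blue otherwise. Color $s$ red and $t$ blue. Piece $i$ is bichromatic only if $v_i$ has label $j_i$. By the definition of a test,

$$\mathsf{opt}^*\le6D^2/g+D+1\le8D^2/g.$$

Suppose instead that the formula is unsatisfiable, and take an admissible coloring. Label each right vertex $v$ by some $j(v)$ for which $Z_{v,j(v)-1}$ and $Z_{v,j(v)}$ differ in color. At some left vertex, no label satisfies more than a $1/g$ fraction of the incident edges.

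Sample $D$ edges at this vertex independently. A fixed left label satisfies $6D/g$ or more of them with probability at most $(e/6)^{6D/g}\le|\Sigma|^{-6}$. By a union bound, some sample forms a test with $j_i=j(v_i)$. Every edge of every piece of its route is bichromatic, so $\mathsf{opt}^*\ge D^2$.

After applying Lemma 4.1, we have a gap of $g/8$ on $n=\mathrm{poly}(N,g)$ vertices. The instance can be written down in time $2^{\mathrm{poly}(g)\log N}$. Take $g=\lceil N^c\rceil$, with $c>0$ small enough that this is $2^{O(\sqrt N)}$. For a small enough $\delta$ and large $N$ we have $n^\delta<g/8$. An $n^\delta$ approximation would then decide *3-SAT* in time $2^{O(\sqrt N)}$. □

## 5 Lower bounds for the shortest distance variants

In both variants, cutting every edge gives ratio $n$. For *SD-ALL*, we chain copies of the forbidden pairs gadget of Gabow, Maheshwari and Osterweil [5].

**Theorem 5.1.** *SD-ALL has no polynomial-time $n^{1-\varepsilon}$ approximation, for any fixed $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$. Under ETH it has no polynomial-time $o(n/\log n)$ approximation.*

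*Proof.* Given a 3-CNF formula with $m$ clauses, create vertices $g_0,\dots,g_m$. For each literal of clause $j$, add a vertex adjacent to $g_{j-1}$ and $g_j$. Join every two complementary literal vertices by a *conflict edge*, and make them a pair. Chain $R$ copies of this gadget by identifying $g_m$ of each copy with $g_0$ of the next. Let $s$ be the first vertex of the chain, attach a leaf $t$ to the last, and add the pair $(s,t)$. Then $n=4mR+2$.

If the formula is satisfiable, keep one path through true literals along the whole chain, and cut every other edge. All pairs are separated and each pays 1.

Suppose it is unsatisfiable. Every multicut contains all conflict edges. An uncut path across a copy would therefore visit a literal of every clause. These literals would lie in one component, so no two would be complementary, which is impossible. Hence $(s,t)$ pays at least $R$.

Taking $R$ to be a large constant power of $m$ proves the first claim. For the second, take $R=2^{\lceil cm\rceil}$ for an arbitrarily small constant $c>0$. Then $n/\log n=O(R/c)$, so an $o(n/\log n)$ approximation decides satisfiability in time $2^{O(cm)}$. □

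**Theorem 5.2.** *For every fixed $0<\varepsilon<1$, SD-LIST has a polynomial-time $\varepsilon n$ approximation on instances with $n\ge3/\varepsilon$. Unless $\mathrm{FPT}=\mathrm W[1]$, it has no polynomial-time $n/f(n)$ approximation for any computable, nondecreasing, unbounded function $f$.*

*Proof.* If $\mathsf{opt}\ge1/\varepsilon$, cutting every edge suffices. Otherwise, fix an optimal multicut and a cheapest route $p_i$ for each pair. Start with $U=\emptyset$. While some $p_i$ has at least $\varepsilon n/3$ vertices outside $U$, add its vertices to $U$. This happens at most $3/\varepsilon$ times, so $U$ is the union of $O(\varepsilon^{-2})$ uncut subpaths of listed routes.

In polynomial time we can try all choices of these subpaths, and all ways of grouping them into components. For the right choice, color $U$ by its components and give every other vertex its own color. This coloring is separating. Each $p_i$ has at most $\mathsf{opt}+2\varepsilon n/3\le\varepsilon n\cdot\mathsf{opt}$ bichromatic edges. We return the best multicut among those tried.

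For the lower bound we reduce from $k$-*Clique*, which is $\mathrm W[1]$-hard [3]. Let $H$ have $N\ge k\ge2$ vertices. Let $\ell$ be the least power of two with $\ell\ge N$ and $f(\ell)>16k$. Identify the vertices of $H$ with distinct Hadamard codewords in $\{0,1\}^\ell$, so that any two differ in $\ell/2$ positions.

Our graph is complete. For $i\in[k]$ and $j\in[\ell]$ it has vertices $c_{ij},a_{ij}^0,a_{ij}^1$. The last two form a pair, whose only route is the edge between them. For $v\in V(H)$, let $P_i(v)$ be the path

$$c_{i1},\,a_{i1}^{v_1},\,c_{i2},\,a_{i2}^{v_2},\,\dots,\,c_{i\ell},\,a_{i\ell}^{v_\ell}.$$

For each $i<i'$, add a pair of new vertices $(s_{ii'},t_{ii'})$. Its routes are the paths $s_{ii'},P_i(v),P_{i'}(v'),t_{ii'}$, for all ordered pairs $(v,v')$ adjacent in $H$. Then $\ell\le n\le4k\ell$.

Suppose that $v^1,\dots,v^k$ is a clique. Give one color to all the $s_{ii'}$ and all vertices of the paths $P_i(v^i)$, and give every other vertex its own color. Every pair pays 1.

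Suppose that there is no $k$-clique. Given a multicut, choose a cheapest route for each $(s_{ii'},t_{ii'})$. For some $i$, two of these routes use $P_i(v)$ and $P_i(v')$ with $v\ne v'$, since otherwise the routes would describe a clique. At each of the $\ell/2$ positions where $v$ and $v'$ differ, one route uses $c_{ij}a_{ij}^0$ and the other uses $c_{ij}a_{ij}^1$. At least one of these two edges is cut. So some pair pays at least $\ell/4\ge n/(16k)>n/f(n)$.

The approximation therefore decides $k$-*Clique*. Its running time is polynomial in $N$ and a computable function of $k$. □

## 6 Discussion and open problems

For polynomial-time algorithms with a planner, a factor $\sqrt{\log n}$ remains between Theorem 2.5 and the ratio of [8]. Theorem 3.2 shows that, for $\mathsf{opt}\le n^{1-\varepsilon}$, a query lower bound cannot close this gap.

The planner in Theorem 2.5 runs a decoding algorithm, so its routes are far from those of a real network. For shortest routes we obtain only almost polynomial hardness, and for explicit lists only a small exponent. Is the exponent $1/2$ right for either of these families?

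Finally, our lower bounds for *MCP* use superpolynomially many routes and an optimum that grows with $n$. They do not address instances with polynomially many routes, or instances with a bounded optimum.
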